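# Square-Root Compression of ReLU Networks with Few Activation Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

How many units does a ReLU network need if only $P$ of its activation patterns are feasible? For fixed input dimension and $L=o(\log P)$ hidden layers, we show that the worst-case answer is $P^{1/2+o(1)}$. Every such network is exactly equivalent to one with that many units, and some are equivalent to no network with fewer than $\sqrt P-O(1)$. For networks of arbitrary depth we obtain $P^{3/4+o(1)}$ units, again with an exponent independent of the dimension. No assumption is made on the weights. The proof shows that the activation regions of any network can be triangulated with $P\,\mathrm{polylog}\,P$ simplices, and turns a point location procedure for these simplices into an exact network.

## 1 Introduction

Deep networks with Rectified Linear Units (ReLUs) can be much larger than the functions they compute require. Kumar, Serra and Ramalingam [1] study two transformations of such networks. One deletes or merges stable units, whose state never changes. The other rebuilds the network from its feasible activation patterns, which they observe to be few after regularized training. The rebuilt network spends a group of units on each feasible pattern of the earlier layers, and it is exact only away from the boundaries between regions.

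We ask what the best possible transformation of the second kind is: *how small an equivalent network does the number of feasible patterns guarantee?*

**Definition 1 (Equivalence on a Domain).** Two networks are *equivalent on* $D\subseteq\mathbb R^d$ if their outputs agree at every point of $D$.

**Definition 2 (Feasible Pattern).** The *activation pattern* of an input is the set of hidden units with positive pre-activation. A pattern is *feasible* if some input in $D$ has it.

Our main result is that, in any fixed dimension, a network with $L$ hidden layers and $P$ feasible patterns is equivalent to one with $\sqrt P\cdot 2^{O(\sqrt{L\log P})}$ units. The exponent $1/2$ is optimal. A network can have as many as $P-1$ unstable units with distinct boundaries, so the saving can be almost quadratic even when no unit is stable.

Our second result gives $P^{3/4}(\log P)^{O(1)}$ units with no restriction on depth. We do not know whether $3/4$ is optimal.

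## 2 Related Work

Lossless compression through stable units is developed in [1, 2]. Villani and Schoots [3] rebuild a network from its linear regions using infinite weights. Brunck et al. [4] and Zimmermann [5] show that two hidden layers with finite weights represent every continuous piecewise linear function. These last three transformations reduce depth, generally at a large cost in units.

The closest size bounds concern piecewise linear functions. Chen, Garudadri and Rao [6] use $O(P^2)$ units for $P$ convex pieces, in any dimension. Linear bounds are known in the plane [7] and in terms of the number of simplices of a triangulation [8]. For a single input, $O(\sqrt P)$ units suffice [9, 10]. We extend this square-root law to the activation patterns of networks with any fixed number of inputs. The number and adjacency of activation regions are studied in [11, 12]. We need to count all chains of faces, including for degenerate weights.

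Several ingredients are borrowed. Storing a table in a square weight matrix underlies [9, 10], and switching units off with large negative weights is used in [1]. Lu et al. [13] repair an approximation by taking medians of shifted copies; we add a recursion over scales that makes the repair exact. Point location through nested random samples goes back to Clarkson [14] and Mulmuley [15]. Sampling followed by a local walk appears in [16, 17].

## 3 Notations and Preliminaries

Networks are layered and have one affine output; several outputs can be treated separately. The *size* is the number of hidden units. The domain $D$ is $\mathbb R^d$ or a full-dimensional box. The given network computes $f$ and has $L\ge1$ hidden layers and at most $P\ge2$ feasible patterns. Logarithms are binary, and all implicit constants depend only on $d$.

**Homogeneous form.** Let $n=d+1$, and let $K\subset\mathbb R^n$ be the closed cone generated by $\{1\}\times D$. Multiply every bias by the new coordinate. The pre-activations $z_u$ and the output $F$ become positively homogeneous, and $F(1,x)=f(x)$. It therefore suffices to compute $F$ on $K$. We write $\|\cdot\|$ for the $\ell_1$ norm and $r^+=\max(0,r)$. A unit $u$ *separates* $x$ and $y$ if $z_u(x)z_u(y)<0$.

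**Fans.** A *fan* is a finite family of pointed polyhedral cones, closed under taking faces, any two of which meet in a common face. Its maximal cones, called *cells*, will always have dimension $n$. Cones of dimension $n-1$ are *facets*. A *flag* is a nested sequence of cones of dimensions $1,\dots,n$. The *carrier* of a point is the cone containing it in its relative interior.

Choose a point $b_G$ in the relative interior of each nonzero cone $G$. Every nonzero point of the support is then uniquely written as
$$x=\sum_{k=0}^r\mu_k b_{G_k},\qquad G_0\supsetneq\dots\supsetneq G_r,\qquad \mu_k>0. \tag{1}$$
We call $(G_0,\dots,G_r)$ the *chain* of $x$; its first member is the carrier. The cones generated by $b_{G_0},\dots,b_{G_r}$ form the *barycentric subdivision*, a simplicial fan with one cell per flag.

**The activation fan.** Start with a simplicial fan $\Sigma_0$ on $K$. For $D=\mathbb R^d$, use the $2^d$ orthants. For a box, rescale it to the unit cube and use the $d!$ orderings of the coordinates.

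If $z$ is continuous and linear on each cone of a fan, *cutting* by $z$ replaces each cone by its intersections with $\{z\ge0\}$, $\{z=0\}$ and $\{z\le0\}$. The result is again a fan. Cutting by all the $z_u$, layer by layer, gives the *activation fan*, and $F$ is linear on its cones. The order within a layer does not matter.

Distinct cells inside one cell of $\Sigma_0$ have distinct patterns on their interiors. Hence every fan in this process has at most $p=O(P)$ cells, where $p$ is $P$ times the number of cells of $\Sigma_0$.

## 4 Triangulating the Activation Regions

A general convex subdivision with $P$ cells can have far more than $P$ faces, quadratically many already in three dimensions. Activation regions cannot.

**Theorem 1.** *The activation fan, and every intermediate fan in its construction, has $O\big(P(\log P)^{d(d+1)}\big)$ flags, whatever the depth.*

The proof, in Appendix A, uses the decision tree of the activation patterns to assign each facet to a cell so that no cell receives many.

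## 5 Exact Transformation from Point Location

**Definition 3 (Program).** A *program* is a fixed sequence of instructions on real registers and bit registers. Initially $n$ real registers hold the input and all other registers are zero. Each instruction writes one of the following to a register:

1. a Boolean function of at most two bits;
2. a fixed linear combination of two real registers, or the product of a real register and a bit;
3. the outcome of a test $r>0$ on a real register;
4. a *lookup* in a fixed table, at an address held in bit registers. A bit entry is copied, and a real entry multiplies a real register.

The *cost* is the number of instructions times the number of registers, plus $\sqrt S$ for each lookup in a table with $S$ entries.

Bounded loops are unrolled, and branches are handled by running both and selecting the result. Binary search in a sorted table implements a dictionary. A program cannot multiply or divide two real registers.

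**Theorem 2.** *Let $\mathcal T$ be a simplicial fan on $K$ with at most $q\ge2$ cells, and let $F$ be linear on each cell. Suppose that a program of cost $c$ outputs, for every nonzero $w\in K$, the index of a cone of $\mathcal T$ containing $w$. Then a network of size $(c+\sqrt q)\cdot O(\log q)^{O(1)}$ equals $F$ on all of $K$.*

Imitating the program gives only an approximation of the kind in [1], which fails near the boundaries of the tests. Appendix B shows that a constant number of such approximations can be combined into an exact network.

## 6 Compression using Activation Patterns

**Theorem 3.** *If $L\le\log P$, then the network is equivalent on $D$ to one of size $\sqrt P\cdot 2^{O(\sqrt{L\log P})}$.*

We insert the units in random batches and locate the input in each successive fan. The barycentric subdivisions of these fans are not nested, so we move between them by shooting rays. Theorem 1 keeps all tables of nearly linear size. The proof is in Appendix C.

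**Theorem 4.** *For every $L$, the network is equivalent on $D$ to one of size $P^{3/4}\cdot O(\log P)^{O(1)}$.*

Here we start from the best simplex of a sample and walk to the input; see Appendix D. In particular, the bound of Theorem 3 also holds for $L>\log P$.

A standard count of parameters, given in Appendix E, shows that the exponent in Theorem 3 is optimal.

**Theorem 5.** *For every $P\ge 2$, there is a network with one hidden layer and $P$ feasible patterns such that every network equivalent to it on $D$ has size at least $\sqrt{P-1}-d-1$.*

## 7 Discussion

For fixed dimension and depth $o(\log P)$, the smallest equivalent network has worst-case size $P^{1/2+o(1)}$. For unrestricted depth we have only placed the exponent between $1/2$ and $3/4$. By Theorems 1 and 2, the exponent $1/2$ would follow from a point location program with tables of size $P^{1+o(1)}$ and $P^{o(1)}$ instructions.

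The results count units rather than weights. The new network may be deeper than the original, its weights may be very large, and the constants grow quickly with $d$. We do not propose the construction as a practical method.

## References

[1] A. Kumar, T. Serra, S. Ramalingam. Equivalent and approximate transformations of deep neural networks. arXiv:1905.11428, 2019.

[2] T. Serra, A. Kumar, S. Ramalingam. Lossless compression of deep neural networks. arXiv:2001.00218, 2020.

[3] M. J. Villani, N. Schoots. Any deep ReLU network is shallow. arXiv:2306.11827, 2023.

[4] F. Brunck, C. Hertrich, K. Rueß, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[5] J. P. Zimmermann. Two hidden layers suffice: the caterpillar net. arXiv:2610.26795, 2026.

[6] K.-L. Chen, H. Garudadri, B. D. Rao. Improved bounds on neural complexity for representing piecewise linear functions. *NeurIPS*, 2022.

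[7] L. Zanotti. Linear-size neural network representation of piecewise affine functions in $\mathbb R^2$. Preprint, 2025.

[8] M. Longo, J. Opschoor, N. Disch, C. Schwab, J. Zech. De Rham compatible deep neural network FEM. *Neural Networks*, 2023.

[9] I. Daubechies, R. DeVore, S. Foucart, B. Hanin, G. Petrova. Nonlinear approximation and (deep) ReLU networks. *Constr. Approx.*, 2022.

[10] Z. Shen, H. Yang, S. Zhang. Nonlinear approximation via compositions. *Neural Networks*, 2019.

[11] B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. arXiv:1906.00904, 2019.

[12] B. B. Gaines, J. Bi. Characterizing the discrete geometry of ReLU networks. arXiv:2606.07728, 2026.

[13] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.

[14] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete Comput. Geom.*, 1987.

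[15] K. Mulmuley. Randomized multidimensional search trees: dynamic sampling. *SoCG*, 1991.

[16] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

[17] E. Mücke, I. Saias, B. Zhu. Fast randomized point location without preprocessing in two- and three-dimensional Delaunay triangulations. *Comput. Geom.*, 1999.

## Appendix A: Proof of Theorem 1

Let $\Delta=n+\lceil\log p\rceil$.

**Assigning the facets.** We give each facet an *owner* among the at most two cells containing it, so that no cell owns more than $\Delta$ facets.

A facet in the boundary of a cell of $\Sigma_0$ gets an arbitrary owner. Each cell has at most $n$ such facets.

Inside a cell of $\Sigma_0$, the successive splits form a binary tree whose leaves are the current cells. Each remaining facet is shared by two leaves, and it lies in the hyperplane that splits their lowest common ancestor. Assign it to the leaf in the smaller of the two subtrees, breaking ties arbitrarily. A leaf is in the smaller subtree at no more than $\log p$ ancestors, and it has at most one facet in each of their hyperplanes.

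The theorem now follows from the next lemma.

**Lemma 1.** *If a fan in $\mathbb R^n$ has $p'$ cells, every facet has an owner, and no cell owns more than $\Delta\ge1$ facets, then the fan has at most $p'(2\Delta)^{n(n-1)}$ flags.*

*Proof.* The case $n=1$ is immediate, so let $n\ge2$.

A *route* of length $r$ starts at a cell and makes $r$ moves. Each move selects a facet owned by the current cell, and then either stays or crosses that facet. There are at most $p'(2\Delta)^r$ routes of length $r$. The *core* of a route is the intersection of its starting cell with all selected facets. It is a face of the starting cell.

Fix a ray $v$ of the fan, contained in $p_v$ cells. We claim that, for $0\le r\le n-1$, at least $p_v/(2\Delta)^r$ cells start a route of length $r$ whose core contains $v$ and has dimension at most $n-r$.

This is clear for $r=0$. Take such a route with $r<n-1$, starting cell $C$ and core $G$. The ray $v$ is the intersection of the facets of $C$ that contain it. So if $G\ne v$, one of these facets $E$ does not contain $G$. If $G=v$, let $E$ be any of them.

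Start a new route at the owner of $E$, select $E$, stay or cross so as to be in $C$, and follow the old route. The new core is $E\cap G$, which contains $v$ and has dimension at most $n-r-1$. Each new starting cell arises from at most $\Delta+1\le2\Delta$ old ones. This proves the claim.

For $r=n-1$ the core equals $v$, so different rays give different routes. Therefore
$$\sum_v p_v\le p'(2\Delta)^{2(n-1)}.$$
The flags beginning with $v$ correspond to the flags of the quotient fan in $\mathbb R^n/\mathbb Rv$. That fan has $p_v$ cells and inherits the owners. By induction it has at most $p_v(2\Delta)^{(n-1)(n-2)}$ flags. Summing over $v$ finishes the proof. ∎

## Appendix B: Proof of Theorem 2

All networks in this appendix have no biases, so they vanish at $0$.

### B.1 Imitating a program

Once the outcomes of all tests are fixed, every real value in a program is a linear form in the input $w$. Let $\Phi$ be the finite set of nonzero forms that arise in this way. Call $w\ne0$ *$\epsilon$-safe* if $|\varphi(w)|\ge\epsilon\|w\|$ for every $\varphi\in\Phi$.

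For any $\epsilon>0$, we imitate the program on all $\epsilon$-safe inputs by a network of size proportional to the cost. Compute $t=\|w\|$, and represent a bit $\beta$ by $t\beta$. Negation is $t-t\beta$, and conjunction is $(t\beta+t\beta'-t)^+$. On safe inputs, the outcome of the test $r>0$ is represented by $t-(t-r^+/\epsilon)^+$.

For a large constant $H$, put
$$\gamma(r,e)=(r-He)^+-(-r-He)^+ .$$
If $|r|\le Ht$, then $\gamma(r,0)=r$, and $\gamma(r,e)=0$ for $e\ge t$. The product of $r$ and a bit $\beta$ is thus $\gamma(r,t-t\beta)$.

For a lookup, split the address into two halves and arrange the table as a matrix $W$ with $O(\sqrt S)$ rows and columns. Let $e_a$ be $t$ times the Hamming distance between the row index $a$ and the first half. Define $e'_b$ likewise for columns and the second half. These quantities are linear in $t$ and the represented bits. For large $H$,
$$\sum_b\gamma\Big(\sum_a W_{ab}\,\gamma(r,e_a),\;e'_b\Big) \tag{2}$$
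equals $r$ times the addressed entry. This uses two layers and $O(\sqrt S)$ units. It is valid for any operand $r$ bounded by a fixed multiple of $t$. Taking $r=t$ reads a bit.

Each instruction takes $O(1)$ layers, and each register is carried through a layer as $r^+-(-r)^+$. This gives the stated size.

### B.2 Removing one scale

Fix a generator $v$ on each ray of $\mathcal T$. Let $\lambda_v(x)\ge0$ be the coefficient of $v$ when $x$ is expanded in a cell containing it, and zero if $v$ is not a generator of that cell. These functions are continuous and piecewise linear, hence Lipschitz on the convex set $K$.

For a nonzero cone $\tau\in\mathcal T$, let $\pi_\tau$ be the orthogonal projection onto $\tau^\perp$, let $g_\tau$ be the sum of the generators of $\tau$, and let $F_\tau$ be a linear form agreeing with $F$ on $\tau$. Put
$$x^\tau=\pi_\tau x+A\,\|\pi_\tau x\|\,g_\tau .$$

**Lemma 2.** *There are constants $A,\kappa>0$, depending on $\mathcal T$, with the following property. Suppose that $\tau$ has $k$ generators and that $x\in K$ has $\lambda_v(x)>0$ for each of them. Then $x^\tau\in K$ and*
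$$F(x)=F_\tau(x-x^\tau)+F(x^\tau). \tag{3}$$
*Moreover, either $x^\tau=0$ or $x^\tau$ has $k+1$ coefficients that are at least $\kappa\|x^\tau\|$.*

*Proof.* Take a cell $\sigma$ containing $x$. Its generators include those of $\tau$. Since $x-x^\tau\in\operatorname{span}\tau$, the coordinates of $x$ and $x^\tau$ in the basis of $\sigma$ agree outside $\tau$.

Choose $A$ to exceed the norm of every coordinate functional of every cell by at least one. The coordinates of $x^\tau$ on $\tau$ are then at least $\|\pi_\tau x\|$. Hence $x^\tau\in\sigma$, and (3) follows from the linearity of $F$ on $\sigma$.

If $x^\tau\neq0$, then $\pi_\tau x=\sum_{v\notin\tau}\lambda_v(x)\,\pi_\tau v$ is nonzero. One of these coefficients is therefore at least a fixed positive multiple of $\|\pi_\tau x\|$. Finally, $\|x^\tau\|\le(1+A\|g_\tau\|)\,\|\pi_\tau x\|$. ∎

Decrease $\kappa$ so that every $x\in K$ has a coefficient of at least $\kappa\|x\|$. Let $K_k$ consist of $0$ and the points with at least $k$ such coefficients. Then $K_1=K$ and $K_{n+1}=\{0\}$.

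### B.3 The exact network

We construct networks $N_k$ that equal $F$ on $K_k$, by downward induction from $N_{n+1}=0$.

Extend the given program so that it outputs the cone $\tau(w)$ spanned by the $k$ generators with the largest coefficients in $w$, whenever $w$ has at least $k$ positive coefficients. For this, tabulate the coordinate functionals and the faces of every cone. The new cost is $c'=(c+\sqrt q)\cdot O(\log q)^{O(1)}$. Let $\Phi$ be the set of forms of this program.

Choose small vectors $\xi_1,\dots,\xi_{2n+1}$ in the interior of $K$, and put $w_j=x+\|x\|\xi_j\in K$. We require $\|\xi_j\|\le1/2$, and $|\lambda_v(w_j)-\lambda_v(x)|\le\kappa\|x\|/3$ for all $v$ and all $x\in K$.

For nonzero $x\in K_k$, the $k$ largest coefficients of $w_j$ are at least $2\kappa\|x\|/3$. The corresponding coefficients of $x$ are therefore positive. Lemma 2 applies to $x$ and $\tau_j=\tau(w_j)$, and gives $x^{\tau_j}\in K_{k+1}$.

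We also choose the $\xi_j$ generically, so that no $x$ satisfies $n+1$ equations $\varphi_i(x+\xi_{j_i})=0$ with $\varphi_i\in\Phi$ and distinct indices $j_i$. This is possible because any $n+1$ forms satisfy a nontrivial relation $\sum_i a_i\varphi_i=0$. A common solution would force $\sum_i a_i\varphi_i(\xi_{j_i})=0$, which is a proper linear condition on the shifts.

Consequently, the $(n+1)$-st smallest of the numbers $\min_{\varphi\in\Phi}|\varphi(x+\xi_j)|$ is positive for every $x$. By compactness it is at least some $2\epsilon>0$ on $\|x\|=1$. So for every nonzero $x\in K$, at least $n+1$ of the points $w_j$ are $\epsilon$-safe.

For each $j$, imitate the program on $w_j$. Using the resulting address, compute $x^{\tau_j}$ and $F_{\tau_j}(x-x^{\tau_j})$ with $O(1)$ copies of (2) and one norm. The operands are bounded by a fixed multiple of $\|w_j\|$, because $\|x\|\le2\|w_j\|$. With these computed values, set
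$$N_k(x)=\operatorname*{median}_{1\le j\le2n+1}\Big[F_{\tau_j}(x-x^{\tau_j})+N_{k+1}(x^{\tau_j})\Big].$$
For nonzero $x\in K_k$, every safe branch returns $F(x)$, by (3). Safe branches form a majority, so the median equals $F(x)$ whatever the others return.

A sorting network computes the median with $O(1)$ units. Including the units that carry values between layers, we have $\operatorname{size}(N_k)=O(c'+\operatorname{size}(N_{k+1}))$. Since $n$ is fixed, $N_1$ has size $O(c')$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Batches of units

In constructing the activation fan, ignore every unit that splits no cell when its turn comes. The fan is unchanged, and at most $p$ units remain. Put
$$s=\big\lceil\sqrt{(\log p)/L}\,\big\rceil,\qquad \rho=p^{1/s},\qquad m=Ls .$$
Then $m=O(\sqrt{L\log P})$ and $\rho=2^{O(\sqrt{L\log P})}$.

We split each layer into $s$ batches. Number all the batches $U_1,\dots,U_m$ in order of layers, and obtain $\Sigma_i$ by cutting $\Sigma_{i-1}$ by the units of $U_i$. Thus $\Sigma_m$ is the activation fan.

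**Lemma 3.** *The batches can be chosen so that any two points in a common cone of $\Sigma_{i-1}$ are separated by at most $B=O(\rho\log p)$ units of $U_i$.*

*Proof.* Let $R_s$ be the set of remaining units of one layer. For $j=s,\dots,2$, form $R_{j-1}$ by keeping each member of $R_j$ independently with probability $1/\rho$. Put $R_0=\emptyset$. The batches are $R_j\setminus R_{j-1}$ for $j=1,\dots,s$. By Markov's inequality, $|R_1|\le2\rho$ with probability at least $1/2$.

On each of the at most $p$ cells present before this layer, its units are linear forms, which have $p^{O(1)}$ sign vectors. Hence only $p^{O(1)}$ subsets of $R_j$ occur as the set of units separating two points of such a cell. A given subset with more than $B$ members misses $R_{j-1}$ with probability at most $e^{-B/\rho}$. For suitable $B=O(\rho\log p)$, the probability that this happens for any subset and any $j\ge2$ is below $1/2$.

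Once the cuts by $R_{j-1}$ have been made, no unit of $R_{j-1}$ separates two points of a common cone. The lemma follows. ∎

### C.2 The tables

For each nonzero $G\in\Sigma_{i-1}$, choose $b_G$ so that no $z_u$ with $u\in U_i$ vanishes at $b_G$ unless it vanishes on all of $G$. The choices for $\Sigma_m$ are arbitrary.

For each nonzero face $G'$ of $G$, store the list $\Lambda(G,G')$ of units of $U_i$ that separate $b_G$ and $b_{G'}$. With each unit, store its linear form on $G$ and its sign at $b_G$. Each list has at most $B$ units. Every pair $(G,G')$ extends to a flag, so Theorem 1 bounds the number of lists for each $i$ by $P\cdot O(\log P)^{O(1)}$.

Let $y\in G$ be nonzero, with chain $(G_k)$ in $\Sigma_{i-1}$, and let $u\in U_i$. Applying the linear form $z_u$ to (1) gives two facts.

* **(a)** If $u$ separates $y$ and $b_G$, then $u$ is in some $\Lambda(G,G_k)$.
* **(b)** If $G$ is the carrier of $y$, the same holds whenever $z_u(y)$ and $z_u(b_G)$ have different signs in $\{-,0,+\}$.

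For (b), note that $b_G$ has a positive coefficient in $y$, and that $z_u(b_G)=0$ forces $z_u(y)=0$.

### C.3 The procedures

For nonzero $x\in K$, the procedures $\mathrm{Carrier}_i(x)$ and $\mathrm{Chain}_i(x)$ return the carrier and the chain of $x$ in $\Sigma_i$. The procedure $\mathrm{Exit}_i(x,b)$ takes a stored vector $b$ with the same carrier $G\in\Sigma_i$ as $x$. It returns a positive multiple of $x-\mu b$, where $\mu=\max\{\mu':x-\mu'b\in G\}$.

For $i=0$, each takes $O(1)$ instructions. In particular, $\mathrm{Exit}_0$ tries the vectors $z(b)x-z(x)b$ for the coordinate functionals $z$ of $G$, and returns one that lies in $G$. For $i\ge1$ we proceed as follows.

**Algorithm 1.**

$\mathrm{Carrier}_i(x)$:

1. Compute $(G_k)=\mathrm{Chain}_{i-1}(x)$.
2. Among the units in the lists $\Lambda(G_0,G_k)$, record those whose signs at $x$ and $b_{G_0}$ differ, together with their signs at $x$.
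3. Sort this record, remove repetitions, and look it up, together with $G_0$, in a dictionary of the cones of $\Sigma_i$.

$\mathrm{Exit}_i(x,b)$:

1. Compute $y=\mathrm{Exit}_{i-1}(x,b)$. If $y=0$, return $0$.
2. Compute $(G_k)=\mathrm{Chain}_{i-1}(x)$ and $(G'_k)=\mathrm{Chain}_{i-1}(y)$.
3. For each unit $u$ in the lists $\Lambda(G_0,G_k)$ and $\Lambda(G_0,G'_k)$: if $u$ separates $x$ and the current $y$, replace $y$ by $|z_u(b)|\,y+|z_u(y)|\,b$.
4. Return $y$.

$\mathrm{Chain}_i(x)$:

1. While $x\ne0$, output $G=\mathrm{Carrier}_i(x)$ and replace $x$ by $\mathrm{Exit}_i(x,b_G)$.

**Correctness of Carrier.** The carrier of $x$ in $\Sigma_i$ determines, and is determined by, its carrier $G_0$ in $\Sigma_{i-1}$ and the signs of the units of $U_i$ at $x$. By (b), the record lists every difference between these signs and those at $b_{G_0}$. So each nonzero cone has exactly one key, of $O(B\log p)$ bits.

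**Correctness of Exit.** The points $x$ and $b$ have the same carrier $G_0$ in $\Sigma_{i-1}$, and the same signs on $U_i$. Let $\mu_0$ be the exit parameter for $G_0$. The required parameter is
$$\mu=\min\Big(\mu_0,\ \min_{u\in U_i,\;z_u(b)\ne0}\frac{z_u(x)}{z_u(b)}\Big).$$
If $x-\mu_0b=0$, then $\mu=\mu_0$. Otherwise, a unit has ratio below $\mu_0$ exactly when it separates $x$ from the initial $y$. Such a unit is nonzero at $b_{G_0}$, so it separates $b_{G_0}$ from $x$ or from $y$. By (a), it is in one of the lists examined.

Each replacement leaves $y$ a positive multiple of $x-\mu'b$ and lowers $\mu'$ to $z_u(x)/z_u(b)$. The point stays in $G_0$, where the stored forms are valid. At the end, $\mu'=\mu$.

**Correctness of Chain.** We have $\mu>0$, and $x-\mu b_G$ lies in a proper face of $G$. The chain of $x$ is therefore $G$ followed by the chain of that point, which is empty if the point is zero. Positive scaling does not change chains, and the loop runs at most $n$ times.

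### C.4 The cost

The procedures fit Definition 3. To multiply a register by $z_u(b)=\sum_j z_{u,j}b_j$, perform two successive lookups for each $j$ and add the results. The sign of $z_u(b)$ is that of $z_u(x)$, which is found by testing. No division is needed.

Let $T_i$ bound the number of instructions of the three procedures at level $i$. Carrier makes one recursive call and Exit makes three, so
$$T_i\le 4n\,T_{i-1}+(B\log p)^{O(1)}.$$
Hence $T_m=2^{O(\sqrt{L\log P})}$. There are $O(T_m)$ registers, and every table has $P\cdot2^{O(\sqrt{L\log P})}$ entries. The total cost is $\sqrt P\cdot2^{O(\sqrt{L\log P})}$.

One more dictionary converts $\mathrm{Chain}_m(w)$ into the index of a cone of the barycentric subdivision of $\Sigma_m$ containing $w$. Theorems 1 and 2 complete the proof. ∎

## Appendix D: Proof of Theorem 4

Let $\mathcal T$ be the barycentric subdivision of the activation fan. By Theorem 1, it has $q\le P\cdot O(\log P)^{O(1)}$ cells.

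**A potential.** Consider a continuous function $\psi$ that equals a linear form $a_\sigma$ on each cell $\sigma$ of a fan. Call it *strict* if, whenever $\sigma$ and $\sigma'$ share a facet, $a_{\sigma'}-a_\sigma$ is positive on the $\sigma'$ side of that facet. We show that $\mathcal T$ has a strict function.

On $\Sigma_0$, take $\sum_i|x_i|$ for the orthants and $\sum_{i<j}|x_i-x_j|$ for the cube, summing over the original $d$ coordinates. After a cut by $z$, replace $\psi$ by $\psi+\eta|z|$ for a small $\eta>0$. Strictness persists across old facets, and $|z|$ supplies it across new ones.

The barycentric subdivision is obtained by stellar subdivisions at the points $b_G$, in order of decreasing dimension. At each step, subtract a small multiple of the hat function of the new ray. On an old cell containing $b_G$, that hat function is the minimum of the forms defining the facets that miss $b_G$, normalized to equal $1$ at $b_G$. Its negative is therefore strict across the new facets, and the same argument applies.

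**A sample.** There are $q^{O(1)}$ sets of the form $\{\sigma:a_\sigma(w)>\theta\}$, with $w\in\mathbb R^n$ and $\theta\in\mathbb R$. Keep each cell with probability $q^{-1/4}$. As in Lemma 3, some nonempty sample $R$ of $O(q^{3/4})$ cells meets every such set with more than $B=O(q^{1/4}\log q)$ members.

**The program.** Given $w$, scan $R$ to find its cell with the largest $a_\sigma(w)$. This uses fixed coefficients, $O(\log q)$ registers and $O(q^{3/4}\log q)$ instructions. By the choice of $R$, at most $B$ cells of $\mathcal T$ have a larger value.

Now walk from that cell. If $w$ is not in the current cell $\sigma$, then one of its coordinates in the basis of $\sigma$ is negative. The corresponding facet is not in the boundary of $K$, since $K$ is convex and contains $w$. Cross it. By strictness, $a_\sigma(w)$ strictly increases. The walk therefore reaches a cell containing $w$ within $B$ steps.

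Each step uses $O(\log q)$ instructions, with lookups in tables of size $O(q)$. The total cost is $O(q^{3/4}\log^2q)$, and Theorem 2 applies. ∎

## Appendix E: Proof of Theorem 5

Take $f(x)=\sum_{i=1}^{P-1}c_i(x_1-\theta_i)^+$. Here the $\theta_i$ are distinct interior points of the range of $x_1$ on $D$, and the $c_i$ are algebraically independent over $\mathbb Q$. This network has exactly $P$ feasible patterns.

An equivalent network of size $M$ has at most $(M+d+1)^2$ parameters. On each of its open linear regions, its gradient is an integer polynomial in those parameters. Every $c_i$ is a difference of two slopes of $f$, so it lies in the field that the parameters generate. Comparing transcendence degrees gives $(M+d+1)^2\ge P-1$. ∎
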